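# Optimal Quickest Change Detection in Hidden Markov Models at Low Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study quickest change detection in uniformly ergodic hidden Markov models (HMMs) on general state spaces, when the emissions depend smoothly on a signal amplitude $\varepsilon\to0$. The main example is a bounded hidden signal in strong Gaussian noise. For a fixed change, let $r$ be the first order in $\varepsilon$ at which the observation laws differ. In Gaussian noise, $r$ is the first order at which joint moments of the signal differ. We prove that the Kullback–Leibler divergence per sample is asymptotic to $I=\Delta\varepsilon^{2r}/2$, with $\Delta$ explicit. Let $\psi$ be the required average run length. When $I\psi\to\infty$, the optimal worst-case delay is asymptotic to $\log(I\psi)/I$ for known models. It is exactly twice as large when both models are unknown and the detector has only a parallel reference sequence and a strict bound on the pre-change ergodicity constants. One recursive algorithm attains this optimum without knowing $r$ or the noise law. For known models we also find the optimal delay when $I\psi$ has a finite positive limit. For almost every $k$-state model with a scalar signal in Gaussian noise, every detectable $k$-state change has $r\le3$, although the laws of adjacent pairs may differ only at order $2k-2$.**

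***Index Terms*—Sequential Change Detection, Data-Driven Detection, Higher-Order Statistics, Asymptotic Optimality.**

## I. Introduction

A quickest change detection (QCD) procedure watches a data stream and raises an alarm when its law appears to have changed. In Lorden's formulation [1], one minimizes the worst-case average detection delay (WADD) while keeping the average run length (ARL) to a false alarm above a level $\psi$. For dependent data satisfying suitable stability conditions, the best delay grows as $\log\psi$ divided by a Kullback–Leibler (KL) rate [2].

For HMMs with known parameters, first-order optimality of a CuSum test was studied in [3]. The KL rate there is defined through the nonlinear filter, and evaluating it is nontrivial even with two states [4]. Exact optimality results exist for a Bayesian criterion [5] and for the probability of immediate detection [6]. They do not give Lorden's optimal delay.

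Zhang, Sun, Herrera and Zou [7], [8] considered the data-driven problem, in which both HMMs are unknown and a reference sequence is observed. They compare adjacent pairs of observations by the maximum mean discrepancy (MMD) and obtain a delay of order $\log\psi$. Related kernel tests for Markov and mixing processes appear in [9], [10]. The recent method of [11] also treats unknown pre- and post-change laws, including two-state Markov chains.

The guarantee in [7] leaves the coefficient of $\log\psi$ open. When the hidden state is hard to see, this coefficient decides whether detection is feasible. It is noted in [7] that longer tuples would weaken the detectability assumption. We ask which order is the right one, what the best delay is, and how much is lost by not knowing the models.

In this paper, we answer these questions for a fixed pair of uniformly ergodic HMMs with smooth emissions, as the signal amplitude $\varepsilon$ tends to zero. We assume that the change has a finite order $r$, as defined in Section III.

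- The KL divergence per sample is asymptotic to an explicit quantity $I=\Delta\varepsilon^{2r}/2$ (Theorem 2).
- In the setting of [7], given a strict bound on the pre-change ergodicity constants, the optimal delay is $(2+o(1))\log(I\psi)/I$ whenever $I\psi\to\infty$. A single algorithm attains it (Theorems 1 and 3).
- For known models, the factor 2 becomes 1. We also obtain the limiting tradeoff curve when $I\psi$ tends to a positive constant (Theorem 4).
- For almost every $k$-state model with a scalar signal in Gaussian noise, the hardest detectable $k$-state changes have $1/I\asymp\varepsilon^{-6}$. The guarantee for the second-order test of [7] can require blocks of length $\varepsilon^{-(4k-4)}$ (Theorem 5).

For independent samples from Gaussian mixtures, it is known that the first unmatched moment governs the divergence at high noise [12], [13]. That expansion concerns a fixed dimension. Here it must hold over $\varepsilon^{-2r}$ or more dependent samples and after every possible past. Analyticity of HMM entropy and relative entropy rates was proved in [14], [15] under conditions different from ours, and KL bounds for nearly independent two-state HMMs appear in [16]. We require neither transition densities nor finitely many states.

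Our algorithm uses the betting and e-detector ideas of [17], [18]. The lower bound follows the change-of-measure method of [1], [2]. Comparing both streams with an intermediate law is familiar from classification with training data [19]. Our task is to realize such a law as an HMM in the prescribed class.

## II. Problem Statement

All spaces are standard Borel. A hidden Markov chain $\{X_t\}_{t\ge0}$ on $\mathcal X$ emits observations $X'_t\in\mathcal Y$ for $t\ge1$. For $t<\tau$, the transition kernel is $P$ and the emission kernel is $P'$. For $t\ge\tau$, they are $Q$ and $Q'$. An independent reference HMM $\{Y_t,Y'_t\}$ always follows $(P,P')$. Both hidden chains start in stationarity. We also use $P$ and $Q$ to name the two HMMs.

A stopping time $T$ may use $(X'_s,Y'_s)_{s\le t}$ at time $t$. As in [7], $\mathcal F_t$ is generated by the hidden states and observations of both sequences up to time $t$, and
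$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{esssup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].\tag{1}$$
The worst case therefore includes the past of the reference sequence.

**Assumption 1.** *The kernel $P$ has a stationary law $\pi_P$, and for some $R_P<\infty$ and $0<\lambda_P<1$,*
$$\sup_{x,B}|P^t(x,B)-\pi_P(B)|\le R_P\lambda_P^t,\qquad t\ge1.\tag{2}$$
*The same holds for $Q$, with its own constants.*

Let $\mathcal C(R,\lambda)$ be the class of HMMs with observations in $\mathcal Y$ that satisfy (2) with constants $R,\lambda$. Their state spaces and emissions are arbitrary. A *data-driven rule at level $\psi$* is a stopping time whose ARL is at least $\psi$ under every HMM in $\mathcal C(R,\lambda)$.

### A. Weak Emissions

Fix a probability measure $\nu$ on $\mathcal Y$, the law of pure noise.

**Assumption 2.** *For $0\le\varepsilon\le\varepsilon_0$, we have $P'(dy|x)=p_\varepsilon(x,y)\nu(dy)$, where $p_\varepsilon>0$ is infinitely differentiable in $\varepsilon$ and $p_0\equiv1$. Each of $1/p_\varepsilon$ and $|\partial_\varepsilon^jp_\varepsilon|$, $j\ge0$, is bounded uniformly in $(x,\varepsilon)$ by a function of $y$ with all moments finite under $\nu$. The same holds for $Q'(dy|x)=q_\varepsilon(x,y)\nu(dy)$.*

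We call a uniformly ergodic HMM with such emissions a *weak-emission HMM*. Examples include $X'_t=\varepsilon f(X_t)+Z_t$ with $f$ bounded and $Z_t$ independent Gaussian, logistic or Student noise. After rescaling, this is a fixed signal in noise of level $1/\varepsilon$.

For any finite collection of weak-emission HMMs, the mean value theorem gives a function $G\ge0$, with all moments finite, such that each emission density satisfies
$$\Gamma(y)^{-1}\le p_{\varepsilon'}(x,y)\le\Gamma(y):=1+\varepsilon G(y),\qquad 0\le\varepsilon'\le\varepsilon.\tag{3}$$
In all limits, the hidden kernels and emission families are fixed and $\varepsilon\to0$. We write $\mathcal O(\varepsilon^\infty)$ for a quantity that is $\mathcal O(\varepsilon^j)$ for every $j$.

## III. The Order of a Change

For a finite nonempty set $A\subset\mathbb Z$, use the stationary hidden chain to define
$$F_A^P(y)=\mathbb E_P\prod_{t\in A}\big(p_\varepsilon(X_t,y_t)-1\big).$$
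Norms and inner products are those of $L^2$ under products of $\nu$. The function $F^P_A$ integrates to zero in each variable, so different sets $A$ give orthogonal functions. The stationary density of $n$ consecutive observations is
$$L_n^P=1+\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}F_A^P.$$

Let $[\varepsilon^j]$ extract a Taylor coefficient at zero. Two weak-emission HMMs *agree below order $r$* if $[\varepsilon^j]F_A^P=[\varepsilon^j]F_A^Q$ for all $A$ and all $j<r$. For such a pair, put
$$h_A=[\varepsilon^r](F_A^Q-F_A^P),\qquad \Delta(P,Q)=\sum_{A:\,\min A=0}\|h_A\|^2.\tag{4}$$
Each factor in $F_A$ vanishes at $\varepsilon=0$. Hence $h_A=0$ when $|A|>r$.

**Assumption 3.** *For some $r\ge1$, the pre- and post-change HMMs agree below order $r$, and $\Delta:=\Delta(P,Q)>0$.*

We call $r$ the *order of the change* and define
$$I=\tfrac12\Delta\varepsilon^{2r}.\tag{5}$$

**Lemma 1.** *Let two weak-emission HMMs agree below order $r$, and put $H_n=\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}h_A$. Then $\Delta(P,Q)<\infty$ and $\|H_n\|^2=n\Delta(P,Q)+\mathcal O(1)$. Moreover, for a constant $C$ and all $n\le1/\varepsilon$,*
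$$\|L_n^Q-L_n^P-\varepsilon^rH_n\|\le Cn^{r+1}\varepsilon^{r+1}.\tag{6}$$

*Proof.* Suppose $2\le|A|\le r$. Split $A$ into $A_1,A_2$ at its largest gap $u$, so that $u\ge\operatorname{diam}(A)/r$. In either model, $[\varepsilon^r]F_A$ is a sum of boundedly many expectations of products of emission derivatives. By (2) and Assumption 2,
$$\big\|[\varepsilon^r](F_A-F_{A_1}F_{A_2})\big\|\le C\max(\lambda_P,\lambda_Q)^u.$$
The coefficient $[\varepsilon^r](F_{A_1}F_{A_2})$ involves only coefficients of orders $1,\dots,r-1$, so it is the same in both models. Thus $\|h_A\|$ decays exponentially in $\operatorname{diam}(A)$.

The number of sets with $|A|\le r$, $\min A=0$ and a given diameter grows polynomially in that diameter. The first two claims now follow from
$$\|H_n\|^2=\sum_{\min A=0}(n-\operatorname{diam}A)^+\|h_A\|^2.$$

The $(r+1)$th derivative of a product of $n$ emission densities is a sum of $n^{r+1}$ products. Each has at most $r+1$ differentiated factors, and on $[0,\varepsilon]$ its other factors are bounded by $\Gamma(y_t)$. Each product therefore has an envelope of norm at most $C(1+\varepsilon\|G\|)^n$. Taylor's theorem gives (6). ☐

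*Gaussian noise.* Let the observations be $\varepsilon f_P(X_t)+Z_t$ before the change and $\varepsilon f_Q(X_t)+Z_t$ after it. Here $f_P,f_Q$ are bounded and $Z_t$ is standard Gaussian in $\mathbb R^d$. Write
$$m_P(t_1,\dots,t_j)=\mathbb E_P[f_P(X_{t_1})\otimes\cdots\otimes f_P(X_{t_j})].$$
The likelihood ratios of two Gaussian shifts $\varepsilon s$ and $\varepsilon's'$ have inner product $\exp(\varepsilon\varepsilon'\langle s,s'\rangle)$. Comparing coefficients gives
$$\big\|[\varepsilon^j](L_n^Q-L_n^P)\big\|^2=\frac1{j!}\sum_{t\in\{1,\dots,n\}^j}|m_Q(t)-m_P(t)|^2,$$
where $|\cdot|$ is the Euclidean tensor norm. Hence $r$ is the first order at which a joint moment differs, and
$$\Delta=\frac1{r!}\sum_{t_2,\dots,t_r\in\mathbb Z}|m_Q(0,t_2,\dots,t_r)-m_P(0,t_2,\dots,t_r)|^2.\tag{7}$$
Bounded processes are determined by their moments. In this example, Assumption 3 therefore holds exactly when the stationary signal laws differ.

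## IV. Main Results

### A. A Data-Driven Algorithm

Fix a list of features $\varphi_i:\mathcal Y^{\ell_i}\to[-1,1]$. We require that, for every $\ell$ and every $\nu$, the positive multiples of the features of length $\ell$ are dense in $L^2(\nu^{\otimes\ell})$. Rational simple functions on rectangles from a countable generating algebra will do. On $\mathbb R^d$, so will normalized rational combinations of Gaussian kernel functions with rational centers.

Given a feature $\varphi$ of length $\ell$ and a scale $0<\mu\le1/64$, set
$$m=\lceil\mu^{-1/2}\rceil,\qquad b=\lceil\mu^{-1/4}\rceil,\qquad K=\lceil1/(m\mu^2)\rceil.$$
For block $k=0,1,\dots$, define
$$S_k=\sum_{t=km+b}^{(k+1)m-\ell+1}\big[\varphi(X'_t,\dots,X'_{t+\ell-1})-\varphi(Y'_t,\dots,Y'_{t+\ell-1})\big],\qquad e_k=\frac{1+\mu S_k}{1+4m\mu R\lambda^b}.\tag{8}$$
An empty sum is zero. Note that $|\mu S_k|\le4\sqrt\mu\le1/2$. Starting from $C_{-1}=0$, update
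$$C_k=\log e_k+\begin{cases}\max\{C_{k-1},0\},&K\text{ divides }k,\\ C_{k-1},&\text{otherwise}.\end{cases}$$
Thus $C_k$ is the maximum of $\sum_{u=s}^k\log e_u$ over the multiples $s\le k$ of $K$. Restarting this rarely is what produces $\log(I\psi)$ in place of $\log\psi$.

For $j\ge1$, let
$$\mu_j=e^{\sqrt j}/\sqrt\psi,\qquad c_j=2\sqrt j+\log\big(6j^2(j+1)\big).$$
Run the recursion for each pair $(\varphi_i,\mu_j)$ with $i\le j$ and $\mu_j\le1/64$. Let $T^*$ be the first time that one of these statistics reaches its threshold $c_j$. The algorithm maintains $\mathcal O(\log^4\psi)$ recursions. It uses $R$, $\lambda$ and $\psi$, but none of $P,Q,\nu,\varepsilon,r$.

**Theorem 1.** *For every $\psi\ge1$, $T^*$ is a data-driven rule at level $\psi$. Under Assumptions 1–3, if $\varepsilon\to0$ and $I\psi\to\infty$, then*
$$\mathrm{WADD}(T^*)\le(2+o(1))\frac{\log(I\psi)}I.$$
*If the pre-change HMM is known, replace the reference term in (8) by its stationary mean and take $(R,\lambda)=(R_P,\lambda_P)$. The resulting rule has ARL at least $\psi$ under that HMM and satisfies the bound with 1 in place of 2.*

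*Proof.* Consider an HMM in $\mathcal C(R,\lambda)$ with no change. Given the history before block $k$, each feature value in (8) has mean within $2R\lambda^b$ of its stationary mean. Hence the conditional mean of $e_k$ is at most one.

By Ville's inequality, the sum begun at a given restart ever reaches $c_j$ with probability at most $e^{-c_j}$. There are at most $1+2\psi/(mK)\le3\psi\mu_j^2$ restarts by time $2\psi$. Therefore
$$\mathbb P_\infty(T^*\le2\psi)\le\sum_{j\ge1}\frac{j}{2j^2(j+1)}=\frac12,$$
and the ARL is at least $\psi$. The same argument applies to the version with known mean.

For the delay, let $\kappa=2$ for (8) and $\kappa=1$ for the version with known mean. For a feature of length $\ell$, put
$$a=\langle\varphi,H_\ell\rangle,\qquad v=\sum_{|u|<\ell}\operatorname{Cov}\big(\varphi(Z_1,\dots,Z_\ell),\varphi(Z_{1+u},\dots,Z_{\ell+u})\big),$$
where the $Z_t$ are independent with law $\nu$.

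For the function $\sum_{A\subseteq\{1,\dots,\ell\},\,1\in A}h_A$, orthogonality shows that $a$ and $v$ both equal its squared norm. This tends to $\Delta$ as $\ell\to\infty$. For fixed $\ell$, both $a$ and $v$ are continuous in $L^2$, and $a^2/v$ is invariant under scaling. So there are features with $a,v>0$ and $a^2/v$ arbitrarily close to $\Delta$. Fix one of them.

Since $I\psi\to\infty$ and $\mu_{j+1}/\mu_j\to1$, the algorithm eventually runs this feature at a scale
$$\mu_j=(1+o(1))\frac{a\varepsilon^r}{\kappa v},\qquad\text{with}\quad c_j=(1+o(1))\log(I\psi).$$
By Proposition 1 below, on each post-change block the conditional mean of $\log e_k$ is at least $md$, where $d=(1-o(1))a^2\varepsilon^{2r}/(2\kappa v)$. Also $\log e_k\le1$.

A restart occurs within $mK=\mathcal O(1/I)$ samples of the change. By optional stopping, the sum begun there reaches $c_j$ after at most $(c_j+1)/(md)$ blocks on average, whatever the past. Thus the WADD is at most $mK+(c_j+1)/d$. Finally, let $a^2/v\to\Delta$. ☐

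**Proposition 1.** *Under Assumptions 1–3, fix $\varphi$ and let $\mu\asymp\varepsilon^r$. Set $\theta=0$ for a pre-change block and $\theta=1$ for a post-change block. Conditionally on the history before the block, and uniformly in that history,*
$$\mathbb E\log e_k=m\big(\theta\mu a\varepsilon^r-\tfrac12\kappa v\mu^2+o(\varepsilon^{2r})\big),\qquad \mathbb E(\log e_k)^2=m\big(\kappa v\mu^2+o(\varepsilon^{2r})\big).$$

*Proof.* The gap $b$ is $o(m)$, and any geometric function of $b$ with ratio below one is $\mathcal O(\varepsilon^\infty)$. By (2) and (6), $\mathbb ES_k=m\varepsilon^r(\theta a+o(1))$. In particular, $(\mathbb ES_k)^2=o(m)$.

Consider two feature values at lag $u$ in one stream. They involve at most $2\ell$ observations. By (3), their covariance is within $\mathcal O(\varepsilon)$ of its value under independent noise. By (2), it also decays geometrically in $u$, uniformly in $\varepsilon$ and the initial state. Dominated convergence shows that each stream contributes $m(v+o(1))$ to the variance. The streams are independent, so $\mathbb ES_k^2=m(\kappa v+o(1))$.

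Since $|\mu S_k|\to0$ uniformly,
$$\log e_k=\mu S_k-(\tfrac12+o(1))\mu^2S_k^2+\mathcal O(\varepsilon^\infty).$$
Both claims follow. ☐

### B. The Information Rate

Let $D_n=\int L_n^Q\log(L_n^Q/L_n^P)\,d\nu^{\otimes n}$.

**Theorem 2.** *Under Assumptions 1–3, $D_n/(nI)\to1$ as $\varepsilon\to0$ and $n\to\infty$, with no restriction on their relative speed.*

Lemma 1 is informative only for short blocks. To pass to long ones, we first show that weak observations cannot stop the filter from forgetting. The proof uses the conditioned-chain method of [20].

**Lemma 2.** *Let $P$ be uniformly ergodic. There are $s\ge1$ and $\delta_0>0$ with the following property. For any functions $V_t:\mathcal X\to[(1+\delta_0)^{-1},1+\delta_0]$, reweight the path law by $\prod_{t=1}^nV_t(X_t)$ and normalize. The resulting laws of $X_n$, for any two laws of $X_0$, are within $(4/5)^{\lfloor n/s\rfloor}$ in total variation.*

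*Proof.* Choose $s$ so that any two rows of $P^s$ are within $1/4$ in total variation. Choose $\delta_0$ so that $z=(1+\delta_0)^s$ satisfies $z^2\le8/5$. Define
$$\beta_t(x)=\mathbb E\Big[\prod_{u=t+1}^nV_u(X_u)\,\Big|\,X_t=x\Big].$$
We claim that $\sup\beta_t\le2\inf\beta_t$ for $t=n,n-s,n-2s,\dots$. This holds at $n$. If it holds at $t$, the oscillation of $P^s\beta_t$ is at most $(\inf\beta_t)/4$. Since $z^{-1}P^s\beta_t\le\beta_{t-s}\le zP^s\beta_t$, the ratio at $t-s$ is at most $5z^2/4\le2$.

The reweighted process is Markov, and its transitions do not depend on the initial law. Its transition from time $t-s$ to time $t$ dominates
$$\frac{\inf\beta_t}{z^2\sup\beta_t}P^s\ge\frac5{16}P^s.$$
Any two rows therefore share mass at least $15/64>1/5$. Each of these $\lfloor n/s\rfloor$ transitions contracts total variation by a factor $4/5$. ☐

Now start two HMMs $Q$ and $P$ from arbitrary laws at time zero. Let $\hat q_t$ and $\hat p_t$ be their conditional densities for observation $t$ given the preceding observations. Put
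$$d_t=\int\hat q_t\log(\hat q_t/\hat p_t)\,d\nu,\qquad g=\lceil\log^2(1/\varepsilon)\rceil.$$
Let the data be generated by $Q$, and let $\mathcal G_t$ be the history of this run, including its hidden states.

**Proposition 2.** *Let two weak-emission HMMs, possibly on different state spaces, agree below order $r$. Uniformly in the initial laws, the time and the history, $0\le d_t\le C\varepsilon^2$ and*
$$\mathbb E[d_t\mid\mathcal G_{t-2g-1}]=\big(\tfrac12\Delta(P,Q)+o(1)\big)\varepsilon^{2r},\qquad t>2g.\tag{9}$$

*Proof of Proposition 2 and Theorem 2.* Both predictive densities lie in $[\Gamma^{-1},\Gamma]$. Bounding KL divergence by $\chi^2$ divergence gives
$$d_t\le\int\Gamma(\Gamma-\Gamma^{-1})^2d\nu\le C\varepsilon^2.$$

Call an observation $y$ *good* if $G(y)\le\varepsilon^{-1/2}$. Under $\nu$, and under the emission from any state, an observation fails to be good with probability $\mathcal O(\varepsilon^\infty)$.

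Let $\bar d_t$ be the version of $d_t$ computed from only the last $g$ observations, with stationary initial laws. If these observations are good and $\varepsilon$ is small, Lemma 2 applies to both filters. Each predictive density then differs from its truncated version by at most $\Gamma\cdot\mathcal O(\varepsilon^\infty)$. The partial derivatives of $q\log(q/p)$ on $[\Gamma^{-1},\Gamma]^2$ are $\mathcal O(\Gamma^2)$. Hence $|d_t-\bar d_t|=\mathcal O(\varepsilon^\infty)$ on this event.

Given $\mathcal G_{t-2g-1}$, the event fails with probability $\mathcal O(\varepsilon^\infty)$. Also, the conditional law of those $g$ observations is within $R_Q\lambda_Q^g=\mathcal O(\varepsilon^\infty)$ of stationarity. Writing $J_\varepsilon$ for the stationary mean of $\bar d_t$, we obtain
$$\mathbb E[d_t\mid\mathcal G_{t-2g-1}]=J_\varepsilon+\mathcal O(\varepsilon^\infty),\qquad t>2g.\tag{10}$$

We identify $J_\varepsilon$ from short blocks. For $n\le4g$, write
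$$D_n=\int\big(L_n^Q\log(L_n^Q/L_n^P)-L_n^Q+L_n^P\big)\,d\nu^{\otimes n}.$$
If all $n$ observations are good, both densities are $1+o(1)$ uniformly. The integrand is then $(\frac12+o(1))(L_n^Q-L_n^P)^2$.

On the remaining set, both the integrand and $(L_n^Q-L_n^P)^2$ are at most $\prod_t\Gamma(y_t)^3$, which has bounded norm. By Cauchy–Schwarz, that set contributes $\mathcal O(\varepsilon^\infty)$. Lemma 1 now gives
$$D_n=\big(\tfrac12\Delta(P,Q)+o(1)\big)n\varepsilon^{2r}\qquad(n\to\infty,\ n\le4g).\tag{11}$$

By the chain rule and (10), for every $n\ge2g$,
$$D_n=D_{2g}+(n-2g)\big(J_\varepsilon+\mathcal O(\varepsilon^\infty)\big).\tag{12}$$
Taking $n=4g$ and using (11) gives $J_\varepsilon=(\frac12\Delta(P,Q)+o(1))\varepsilon^{2r}$. This proves (9). Equations (11) and (12) then prove Theorem 2. ☐

### C. A Matching Lower Bound

**Theorem 3.** *Let Assumptions 1–3 hold, with $R_P<R$ and $\lambda_P\le\lambda$. Suppose $\varepsilon\to0$ and $I\psi\to\infty$. Every family of data-driven rules at level $\psi$, even one designed for the given pair of HMMs, satisfies*
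$$\mathrm{WADD}(T)\ge(2-o(1))\frac{\log(I\psi)}I.$$

*Proof.* Fix $\eta>0$. Proposition 4 below provides $N\in\mathcal C(R,\lambda)$ with $\Delta(N,P)+\Delta(N,Q)\le\Delta/2+\eta$. A data-driven rule has ARL at least $\psi$ under $N$. Apply Proposition 3 and let $\eta\to0$. ☐

**Proposition 3.** *Under Assumptions 1–3, let $N$ be a weak-emission HMM that agrees with $P$ below order $r$. Put*
$$J=\tfrac12\big(\Delta(N,P)+\Delta(N,Q)\big)\varepsilon^{2r}.$$
*Suppose $T$ has ARL at least $\psi$ when both streams follow $N$. If $\varepsilon\to0$ and $J\psi\to\infty$, its WADD for the change from $P$ to $Q$ is at least $(1-o(1))\log(J\psi)/J$.*

*Proof.* Write $W$ for the WADD. We may assume $W\le\log(J\psi)/J$. Set
$$n=\lceil\log^2(J\psi)/J\rceil,\qquad\alpha=2n/\psi.$$
Then $W/n\to0$ and $\log(1/\alpha)\sim\log(J\psi)$.

There is a $\tau$ with $\mathbb P_N(T\ge\tau)>0$ and $\mathbb P_N(T<\tau+n\mid T\ge\tau)\le\alpha$. Otherwise $\mathbb P_N(T>jn)\le(1-\alpha)^j$ for all $j$, and the ARL would be at most $\psi/2$.

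The laws of the observed past under $N$ and $P$ are equivalent. We can therefore fix an observed past before $\tau$, with $T\ge\tau$, for which
$$\mathbb P_N(T<\tau+n\mid\text{past})\le\alpha,\qquad\mathbb E_\tau[T-\tau\mid\text{past}]\le W.$$
Given this past, the two future streams are independent HMMs with some initial laws. They follow $(Q,P)$ under $\mathbb P_\tau$ and $(N,N)$ under $\mathbb P_N$.

Renumber time so that $\tau$ becomes 1, and let $U$ be the smaller of $n$ and the renumbered stopping time. Then $\mathbb EU\le W+1$. The KL divergence between the two conditional laws, stopped at $U$, is $\sum_t\mathbb E[d_t\mathbf 1\{U\ge t\}]$. Here $d_t$ is the sum of the increments of the two streams.

For $t>2g$, enlarge $\{U\ge t\}$ to $\{U\ge t-2g\}$, which is determined by time $t-2g-1$. Proposition 2 bounds the stopped divergence by
$$Cg\varepsilon^2+(1+o(1))J\,\mathbb EU\le o(1)+(1+o(1))J(W+1).$$
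An alarm within these $n$ samples has probability at least $1-W/n$ under the first law and at most $\alpha$ under the second. By data processing, the stopped divergence is at least $(1-W/n)\log(1/\alpha)-\log2$. Comparing the two bounds proves the claim. ☐

It remains to place an HMM halfway between $P$ and $Q$. All coefficients below order $r$ must be preserved exactly, since any mismatch there would dominate $I$. We use hidden random signs that cancel unless a whole pattern is observed.

**Proposition 4.** *Let Assumptions 1–3 hold, with $R_P<R$ and $\lambda_P\le\lambda$. For every $\eta>0$, there is a weak-emission HMM $N\in\mathcal C(R,\lambda)$ that agrees with $P$ below order $r$ and satisfies*
$$\Delta(N,P)+\Delta(N,Q)\le\Delta/2+\eta.$$

*Proof.* Each $h_A$ belongs to the tensor product of the mean-zero subspaces of $L^2(\nu)$. Bounded mean-zero functions supported on a sublevel set of $G$ are dense in that subspace. We can thus choose finitely many sets $A_i$, with $\min A_i=0$ and $|A_i|\le r$, and such functions $u_{i,t}$, so that
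$$\tilde h_A=\sum_{i:A_i=A}\ \prod_{t\in A}u_{i,t}(y_t)\quad\text{satisfies}\quad\sum_{\min A=0}\|\tilde h_A-h_A/2\|^2\le\eta/2.$$
Define $\tilde h_A$ for other sets by translation.

Construct a finite Markov chain with an idle state and states $(i,t,\xi)$. Here $0\le t\le\max A_i$, and $\xi\in\{-1,1\}^{A_i}$ has product one. From any state, the chain becomes idle with probability $1-\rho$. Otherwise it moves as follows.

- From $(i,t,\xi)$ with $t<\max A_i$, it advances to $(i,t+1,\xi)$.
- From any other state, it starts a new run at $(i',0,\xi')$, choosing $i'$ and then $\xi'$ uniformly.

Take $\rho=\lambda\min\{1,R-R_P\}$. After $t$ steps, this chain is within $\rho^t$ of stationarity. Its independent product with the chain $P$ therefore satisfies (2) with constants $R,\lambda$. This product is the hidden chain of $N$.

Let $\omega_i>0$ be the stationary probability that a run of type $i$ starts at time zero and reaches position $\max A_i$. The emission density of $N$ is $p_\varepsilon(x,y)+\zeta(y)$, where in auxiliary state $(i,t,\xi)$,
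$$\zeta=\begin{cases}\omega_i^{-1}\varepsilon^{r-|A_i|+1}\xi_0u_{i,0},&t=0,\\ \varepsilon\xi_tu_{i,t},&t\in A_i\setminus\{0\}.\end{cases}$$
In all other cases, $\zeta=0$. The perturbation has mean zero, is uniformly $\mathcal O(\varepsilon)$, and is supported where $G$ is bounded. By (3), Assumption 2 holds after decreasing $\varepsilon_0$.

By independence, and with $F_\emptyset^P=1$,
$$F_A^N=\sum_{B\subseteq A}F^P_{A\setminus B}\ \mathbb E\prod_{t\in B}\zeta_t(y_t).$$
Condition on the auxiliary trajectory without its signs. Different runs have independent signs. Within one run, every nonempty proper subproduct of the signs has mean zero. A nonempty set $B$ thus contributes only when it is a union of translated sets $A_i$ belonging to completed runs.

Each such run contributes a factor $\varepsilon^r$, and the terms with one run sum to $\varepsilon^r\tilde h_B$. Moreover, $F^P_{A\setminus B}$ vanishes at $\varepsilon=0$ unless $B=A$. Hence $N$ agrees with $P$ below order $r$, and $[\varepsilon^r](F_A^N-F_A^P)=\tilde h_A$. The parallelogram identity gives
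$$\Delta(N,P)+\Delta(N,Q)=\frac\Delta2+2\sum_{\min A=0}\|\tilde h_A-h_A/2\|^2\le\frac\Delta2+\eta.\qquad☐$$

### D. The Optimal Tradeoff for Known Models

Let $W^*(\psi)$ be the infimum of the WADD over rules whose ARL is at least $\psi$ under the true pre-change HMM. For $\gamma>0$, define
$$w(\gamma)=c-1+e^{-c},\qquad\text{where }c>0\text{ solves }e^c-c-1=\gamma.$$

**Theorem 4.** *Under Assumptions 1–3, if $\varepsilon\to0$ and $\liminf I\psi>0$, then*
$$W^*(\psi)=(1+o(1))\frac{w(I\psi)}I.$$

As $\gamma\to\infty$, $w(\gamma)\sim\log\gamma$. As $\gamma\to0$, $w(\gamma)\sim\gamma$. Thus, when $\psi$ is a small constant multiple of $\varepsilon^{-2r}$, even the best rule has a delay close to its ARL.

The proof uses two classical facts. Consider independent observations $Z_j$ whose law changes from $\mathcal N(-\delta,2\delta)$ to $\mathcal N(\delta,2\delta)$, so that the log-likelihood ratio is $Z_j$. Let $A_\delta(c)$ and $B_\delta(c)$ be the mean stopping times under these two laws of the CuSum with threshold $c>0$, started at zero.

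- Every rule with ARL at least $A_\delta(c)$ has Lorden delay, counted as $(T-\tau+1)^+$, at least $B_\delta(c)$ [21]. Attaching an independent uniform variable to each observation leaves the likelihood ratio, and hence this result, unchanged.
- As $\delta\to0$, $\delta A_\delta(c)\to e^c-c-1$ and $\delta B_\delta(c)\to c-1+e^{-c}$. This is the Brownian approximation to the CuSum [22].

*Proof.* By passing to subsequences, assume $I\psi\to\gamma\in(0,\infty]$. If $\gamma=\infty$, apply the last part of Theorem 1 and Proposition 3 with $N=P$. Suppose now that $\gamma<\infty$, and fix $\delta>0$.

*A Gaussian statistic.* Use (8) with known mean and $\mu=a\varepsilon^r/v$. Group the blocks into stages of $M=m\lceil\delta/(mI)\rceil\sim\delta/I$ samples. Let $\Lambda_j$ be the sum of $\log e_k$ over stage $j$.

The summands are uniformly $o(1)$. By Proposition 1 and the martingale central limit theorem, $\Lambda_j$ is asymptotically normal. Its mean tends to $-\delta'$ before the change and to $\delta'$ after it, and its limiting variance is $2\delta'$, where $\delta'=\delta a^2/(v\Delta)$.

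By a diagonal argument, let the feature vary slowly with $\varepsilon$ so that $a^2/v\to\Delta$. Conditionally on the history before the stage, and uniformly in it, we then have
$$\begin{aligned}&\text{before the change:}&&\Lambda_j\Rightarrow\mathcal N(-\delta,2\delta),&&\mathbb Ee^{\Lambda_j}\le1,\\&\text{after the change:}&&\Lambda_j\Rightarrow\mathcal N(\delta,2\delta),&&\mathbb E\Lambda_j\to\delta.\end{aligned}\tag{13}$$

*Upper bound.* Choose $c$ with $e^c-c-1>\gamma$, and run a CuSum on the $\Lambda_j$ with threshold $c$. By (13), its stopping index converges in law to that of the Gaussian CuSum. The index has uniformly geometric tails, because each stage has $\Lambda_j>c$ with conditional probability bounded below. So the means converge too.

The ARL is therefore $M(A_\delta(c)+o(1))$, which eventually exceeds $\psi$ if $\delta$ is small. The WADD is at most $M(1+B_\delta(c)+o(1))$. Letting $\delta\to0$ and then decreasing $c$ gives $\limsup IW^*(\psi)\le w(\gamma)$.

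*Lower bound.* Take rules $T$ with ARL at least $\psi$ and WADD $W$. We may assume that $IW$ converges to a finite limit. We turn $T$ into a rule for the Gaussian problem.

Let $O_j$ denote all observations in stage $j$. Under $\mathbb P_\infty$, apply the randomized conditional quantile transform to $\Lambda_j$, given $O_1,\dots,O_{j-1}$. This produces $Z_j\sim\mathcal N(-\delta,2\delta)$, independent of the past. By (13), $Z_j-\Lambda_j\to0$ in conditional probability, uniformly in the past.

Conversely, $O_j$ can be generated from $Z_j$, the earlier observations and an independent uniform variable, using its conditional law. Feeding these simulated observations to $T$ makes $T'=\lceil T/M\rceil$ a rule for the Gaussian problem. Its ARL is at least $\psi/M$, since the simulation is exact when there is no change.

Fix an integer $n$. Consider a change at the start of stage $j_0$, and condition on the observed past. Let $\mathbf P$ and $\mathbf Q$ be the HMM laws of the next $n$ stages without and with the change. Sums below run over these stages. Proposition 2 and (13) give
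$$\mathrm{KL}\big(\mathbf Q\,\big\|\,e^{\sum\Lambda_j}\mathbf P\big)=\mathrm{KL}(\mathbf Q\|\mathbf P)-\mathbb E_{\mathbf Q}\sum\Lambda_j\le o(1).$$
The second measure has mass at most one. Pinsker's inequality, with any missing mass placed at an extra point, shows that it is within $o(1)$ of $\mathbf Q$ in total variation.

With no change, $e^{\sum Z_j}$ has a fixed law with mean one, and $e^{\sum\Lambda_j}$ has mean at most one. Their difference tends to zero in probability. Hence, by uniform integrability,
$$\mathbb E\big|e^{\sum Z_j}-e^{\sum\Lambda_j}\big|\le2\,\mathbb E\big(e^{\sum Z_j}-e^{\sum\Lambda_j}\big)^+\to0.$$
A change in the Gaussian problem reweights the simulation by $e^{\sum Z_j}$. The simulated post-change law is therefore within $o(1)$ of $\mathbf Q$, uniformly in $j_0$ and the past. In the Gaussian problem, this gives
$$\mathbb E\big[\min\{(T'-j_0+1)^+,n\}\mid\text{past}\big]\le z:=W/M+1+o(1).$$

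The conditional probability of surviving these $n$ stages is at most $z/n$. Take $n>\lim z$ and apply the same bound to each successive group of $n$ stages. The Lorden delay of $T'$ is then at most $z/(1-z/n)$.

Choose $c$ with $e^c-c-1<\gamma$. For small $\delta$, we eventually have $\psi/M\ge A_\delta(c)$, and so $B_\delta(c)\le z/(1-z/n)$. Letting $\varepsilon\to0$ and then $n\to\infty$ gives $\delta B_\delta(c)\le\lim IW+\delta$. Letting $\delta\to0$ and increasing $c$ proves $\lim IW\ge w(\gamma)$. ☐

## V. Finite-State Examples

We now determine the possible orders when $\mathcal X$ has $k\ge2$ points and a scalar signal is observed in Gaussian noise.

**Theorem 5.** *In this setting, let Assumption 1 hold and let the stationary signal laws differ.*

*(a) We always have $r\le2k-1$, and equality occurs for some pair.*

*(b) For Lebesgue-almost every $(P,f_P)$, every such change has $r\le3$, and some change has $r=3$.*

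*(c) Suppose $P$ has positive entries and $f_P$ has distinct values. There is a change of the transition kernel alone for which the stationary laws of adjacent observation pairs differ, but only by $\mathcal O(\varepsilon^{2k-2})$ in total variation.*

The arguments for (a) and (b) adapt standard realization theory [23], [24].

*Proof.* Put $\Phi_P=\operatorname{diag}(f_P)$. Every joint moment has the form $\pi_P\Phi_PP^{u_1}\Phi_P\cdots P^{u_{j-1}}\Phi_P\mathbf 1$ with $u_i\ge0$.

(a) Let $\mathcal V_j\subseteq\mathbb R^{2k}$ be spanned by the products of $P\oplus Q$ and $\Phi_P\oplus\Phi_Q$ applied to $\mathbf 1$, with at most $j$ factors of the second kind. Moments agree through order $j$ exactly when $(\pi_P,-\pi_Q)$ annihilates $\mathcal V_j$.

We have $\dim\mathcal V_0=1$. Once two consecutive spaces coincide, they are invariant under both matrices. So the sequence is constant from $j=2k-1$ on, which proves $r\le2k-1$.

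For equality, take independent signal values with probabilities $2^{2-2k}\binom{2k-1}{j}$, on the even $j\in\{0,\dots,2k-1\}$ before the change and on the odd $j$ after it. These two laws first differ in their moment of order $2k-1$.

(b) Let $U_P$ have rows $\pi_P,\pi_P\Phi_P,\pi_P\Phi_PP,\dots,\pi_P\Phi_PP^{k-2}$. Let $B_P$ have columns $\mathbf 1,f_P,Pf_P,\dots,P^{k-2}f_P$. The determinant of $U_PB_P$ is a rational function of $(P,f_P)$. By the Vandermonde formula, it is nonzero when $P$ is symmetric with simple spectrum and $f_P$ has a nonzero component along each eigenvector. It is therefore nonzero almost everywhere.

The entries of $U_PB_P$, $U_PPB_P$ and $U_P\Phi_PB_P$ are moments of order at most three. Suppose $Q$ matches all such moments. Then $B_Q$ is invertible, and
$$B_P^{-1}PB_P=B_Q^{-1}QB_Q,\qquad B_P^{-1}\Phi_PB_P=B_Q^{-1}\Phi_QB_Q.$$
Also $\pi_PB_P=\pi_QB_Q$ and $B_P^{-1}\mathbf 1=B_Q^{-1}\mathbf 1$. All moments then agree, a contradiction. Hence $r\le3$.

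Now take $Q=P$ and $f_Q=2(\pi_Pf_P)\mathbf 1-f_P$. This preserves the mean and all covariances, and reverses the sign of the third central moment. That moment is nonzero almost everywhere, so $r=3$.

(c) Choose $u\ne0$ orthogonal to $1,f_P,\dots,f_P^{k-2}$ in $L^2(\pi_P)$. For small $\delta>0$,
$$Q(x,x')=P(x,x')+\delta u(x)u(x')\pi_P(x')$$
is a positive kernel with stationary law $\pi_P$. The pair densities differ by $\delta\chi(y_1)\chi(y_2)$, where $\chi=\sum_x\pi_P(x)u(x)p_\varepsilon(x,\cdot)$.

The $j$th Taylor coefficient of $p_\varepsilon(x,y)$ is $f_P(x)^j$ times a function of $y$. Hence $\|\chi\|=\mathcal O(\varepsilon^{k-1})$. Finally, $\chi\ne0$ for $\varepsilon>0$, because distinct Gaussian shifts are linearly independent. ☐

For the change in (c), the pair MMD $D$ is $\mathcal O(\varepsilon^{2k-2})$ for every kernel bounded by one. The delay guarantee of [7] needs a block length of order at least $D^{-2}$, and hence at least of order $\varepsilon^{-(4k-4)}$. For almost every pre-change model, Theorems 1 and 5(b) give a delay of $\mathcal O(\varepsilon^{-6}\log\psi)$ for the same change, as $\varepsilon\to0$ with $I\psi\to\infty$. When $k\ge3$ and $\psi$ is polynomial in $1/\varepsilon$, going beyond adjacent pairs thus saves a power of the noise level.

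## VI. Conclusion

For uniformly ergodic HMMs with smooth weak emissions, the optimal delay for a fixed change of finite order is determined by its order $r$ and the constant $\Delta$. For known models, the limiting tradeoff is that of the Brownian CuSum. When $I\psi\to\infty$, not knowing the post-change model costs nothing to first order. Replacing knowledge of the pre-change model by a parallel reference sequence costs exactly a factor of two under criterion (1).

The error terms are not uniform over pairs of models, and we have not evaluated the algorithm numerically. The data-driven tradeoff for bounded $I\psi$, and the regime in which the mixing time grows with the noise, remain open.
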